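# Continuous opinions and discrete actions on lattices: lasting commitment in the plane and cycles beyond period two

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the long-run behavior on lattices of the CODA model of Chowdhury, Morărescu, Martin and Srikant, with ties resolved by keeping the previous action. Call an agent committed when its opinion lies outside $(1/4,3/4)$ or all its neighbors share its action. The main result states that on $\mathbb Z^2$, for every translation-invariant initial law, an agent abandons a commitment at most 17 times in expectation. Almost surely, therefore, each agent either settles on one action or eventually stays moderate. A deterministic version covers all initial conditions on finite rectangular grids. The proof uses an energy inequality that holds up to degree four and fails at degree five. Unlike in majority dynamics, unsettled agents need not have period two. From independent uniform opinions, a positive density of agents almost surely has period 6 on $\mathbb Z^2$, period 11 on $\mathbb Z^3$, and any given even period $T\ge26$ on $\mathbb Z^d$, $d\ge4$.

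## I. Introduction

In models with continuous opinions and discrete actions (CODA), individuals hold graded opinions but observe only each other's choices. Martins [1] introduced this idea. His simulations on the square lattice show patches of equal actions, with extremists inside and moderates along the borders. Chowdhury, Morărescu, Martin and Srikant [2] proposed a deterministic consensus-type version. They gave criteria for the preservation and diffusion of actions, analyzed complete and ring graphs, and recovered Martins' patches numerically.

The long-run behavior behind these pictures has remained unclear. Later works extend the preservation criteria to an external signal [3] and to heterogeneous thresholds [4], and again explore the lattice by simulation. A related continuous-time model is analyzed in [5], [6]. To our knowledge, no available result limits how often a lattice agent can form a strong opinion and then change sides, unless a preservation or diffusion criterion applies to it.

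The action oscillations found in [2] all have period two. This suggests an analogue of the period-two theorem for majority dynamics, which holds on finite undirected graphs [7], on $\mathbb Z^d$ [8], and almost surely on unimodular transitive graphs [9]. We show that this analogue is false, and we prove a substitute for it in the plane.

Our results are the following.

- **Commitment is eventually irreversible on the square lattice.** This holds for every initial condition on finite rectangular grids, and almost surely for every translation-invariant initial law on $\mathbb Z^2$.
- **The period-two property fails in every dimension $d\ge2$**, almost surely, for independent uniform opinions. For $d\ge4$ the periods are unbounded.
- **Four is the critical degree for isolated changes of action.** With $n$ agents of degree at most four there are at most $3n$ of them. With degree five there can be infinitely many.

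Section II presents the model. Section III proves irreversibility. Section IV constructs the long cycles and the example of degree five.

## II. Problem formulation and preliminaries

### A. Model description

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph. Agent $i$ has a finite set of neighbors $N_i$, of cardinality $n_i\ge1$, an opinion $p_i(k)\in(0,1)$ and an action $q_i(k)\in\{0,1\}$. The update of [2] is

$$p_i(k+1)=p_i(k)+\frac{p_i(k)(1-p_i(k))}{n_i}\sum_{j\in N_i}\big(q_j(k)-p_i(k)\big).$$

We use the variables $x_i=2p_i-1$ and $s_i=2q_i-1$, and the input $m_i=\frac1{n_i}\sum_{j\in N_i}s_j$. Then

$$x_i(k+1)=f(x_i(k),m_i(k)),\qquad f(x,m)=x+\tfrac14(1-x^2)(m-x).\tag{1}$$

The action $s_i(k)$ is the sign of $x_i(k)$. We assume $x_i(0)\neq0$, and an agent with $x_i(k)=0$ keeps its previous action.

We have $f(-x,-m)=-f(x,m)$. The function $f$ increases in $m$, and also in $x$ because

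$$\partial_xf=\tfrac14(3+3x^2-2mx)\ge\tfrac23.\tag{2}$$

Moreover, $f(x,m)$ is a convex combination of $x$ and $m$ with positive weight on $x$.

Some results use the initial law of the simulations in [2].

**Assumption 1.** The opinions $p_i(0)$ are independent and uniform on $(0,1)$.

*Remark 1.* Our tie rule is that of [3]. It differs from the rule of [2] only if an opinion equals $1/2$ at two consecutive times. Under Assumption 1 there are almost surely no ties, since $x_i(k)$ is one of finitely many strictly increasing functions of $x_i(0)$.

**Definition 1.** Agent $i$ *switches* at step $k$ if $s_i(k+1)\ne s_i(k)$. It *settles* if it switches finitely often.

- A *burst* of $i$ is a maximal interval of steps $[k_0,k_1)$, with $k_1\le\infty$, at all of which $i$ switches. It begins at $k_0$ and ends at $k_1$. An *isolated switch* is a burst of length one.
- Agent $i$ is *committed* at time $k$ if $|x_i(k)|\ge1/2$, or if all its neighbors share its action.
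- A *defection* is a step that is the first switch of $i$ at or after some time at which $i$ is committed. We write $R_i$ for the number of defections of $i$.

### B. Related model

In majority dynamics, an agent switches whenever a strict majority of its neighbors opposes it. In (1) this condition is necessary but not sufficient, because the opinion stores past inputs. One useful part of the converse survives. Let $a_i(k)$ be the number of neighbors that share the action of $i$ at time $k$.

**Lemma 2.** If $i$ switches at step $k$, then $a_i(k)<n_i/2$ and $|x_i(k+1)|\le1/4$. If also $a_i(k+1)\le a_i(k)$, then $i$ switches at step $k+1$.

*Proof.* By symmetry let $s_i(k)=-1$, and put $m=m_i(k)=1-2a_i(k)/n_i$. Then $0<x_i(k+1)\le f(0,m)=m/4$, which gives the first two claims. If $a_i(k+1)\le a_i(k)$, then $m_i(k+1)\le-m$, and

$$x_i(k+2)\le f\big(\tfrac m4,-m\big)=\tfrac m4\Big(1-\tfrac54\big(1-\tfrac{m^2}{16}\big)\Big)<0.\qquad\blacksquare$$

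In particular, a set of agents with a common action never switches if each member has at least half of its neighbors in the set. These are the *robust polarized clusters* of [2]. In $\mathbb Z^d$, any box with a common action and at least two sites per side is such a cluster.

## III. Analysis of the CODA model with at most four neighbors

Throughout this section $n_i\le4$ for all $i$. By Lemma 2, every burst $[k_0,k_1)$ of $i$ satisfies

$$a_i(k)\le1\quad(k_0\le k<k_1),\qquad a_i(k_1)>a_i(k_1-1)\quad\text{if }k_1<\infty.\tag{3}$$

### A. Dissipation

Counting agreements along edges is the classical tool for threshold networks [7]. Here that count need not be monotone, so we sum its increments over whole bursts.

We say that $i$ has a *dissipative event* at time $k$ in either of two cases:

- a burst of $i$ begins at $k$ and $a_i(k)=0$;
- a burst of $i$ ends at $k$ and $a_i(k)\ge2$.

Let $D_i(T)$ count these events at times $k<T$, and let $D_i=D_i(\infty)$. From (3) we get:

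> **(D)** If an agent agrees with some neighbor when it makes the last switch of a finite burst, then the end of that burst is a dissipative event.

An isolated switch either begins with $a_i=0$ or falls under (D). Hence $i$ makes at most $D_i$ isolated switches.

**Proposition 3.** On a graph with $n$ agents and degrees at most four, $\sum_iD_i\le|\mathcal E|+n\le3n$ for every initial condition. In particular, there are at most $3n$ isolated switches.

*Proof.* Let $\sigma_i(k)$ be the indicator that $i$ switches at step $k$, and put

$$\Gamma_i(T)=\sum_{k<T}\sigma_i(k)\big(a_i(k+1)-a_i(k)\big).$$

A burst with $k_1<T$ contributes $(a_i(k_1)-1)+(1-a_i(k_0))$. Both terms are nonnegative by (3), and each is at least one when the corresponding end of the burst is dissipative. At most one burst has $k_0<T\le k_1$, and it contributes at least $(1-a_i(k_0))-1$. Therefore

$$D_i(T)\le\Gamma_i(T)+1.\tag{4}$$

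Let $e_{ij}(k)$ be the indicator that $i$ and $j$ agree. It changes only when exactly one of them switches, so

$$e_{ij}(k+1)-e_{ij}(k)=\big(\sigma_i(k)+\sigma_j(k)\big)\big(e_{ij}(k+1)-e_{ij}(k)\big).\tag{5}$$

Summing over edges and over $k<T$ gives

$$\sum_i\Gamma_i(T)=\sum_{\{i,j\}\in\mathcal E}\big(e_{ij}(T)-e_{ij}(0)\big)\le|\mathcal E|.$$

Combine this with (4) and let $T\to\infty$. $\blacksquare$

### B. Preservation of commitment

Proposition 3 does not limit the bursts that begin and end with $a_i=1$, and Section IV shows that they can recur forever. The next result uses the squares of the lattice to show that such bursts alone cannot keep producing defections.

**Proposition 4.** Suppose that all degrees are at most four and every edge lies on a cycle of length four. Then, for every initial condition and every agent $i$,

$$R_i\le2+\sum_{j\in N_i\cup\{i\}}D_j.$$

*Proof.* An agent committed at time $k$ does not switch at step $k$, by Lemma 2 and because $f(1/2,-1)>0$. Hence every defection begins a burst. We discard the first burst of $i$ and its infinite burst, if any. This accounts for the term 2.

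Consider any other defection. It begins a finite burst $[t,t')$, and the preceding burst ends at some time $u<t$. The windows $(u,t']$ of distinct defections of $i$ are disjoint. It thus suffices to find, in this window, a dissipative event of $i$ or of a neighbor.

By symmetry let $s_i=+1$ on $[u,t]$. We first claim that all neighbors of $i$ have action $+1$ at some time $l\in[u,t-1]$. Otherwise $m_i\le1-2/n_i\le1/2$ throughout this interval. Since $x_i(u)\le1/4$, the opinion would stay below $1/2$, and $i$ would not have been committed.

If $a_i(t)=0$, then $i$ has a dissipative event at $t$. Otherwise, by (3), exactly one neighbor $j$ has $s_j(t)=+1$.

*Case 1: some neighbor $h$ has action $-1$ at both $t-1$ and $t$.* Since $s_h(l)=+1$, there is $\tau\in(l,t-1]$ such that $s_h(\tau-1)=+1$ and $s_h=-1$ on $[\tau,t]$. A burst of $h$ ends at $\tau$, and $h$ agreed with $i$ at its last switch. Property (D) gives the required event.

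*Case 2: every neighbor other than $j$ switches from $+1$ to $-1$ at step $t-1$.* If $s_j(t-1)=+1$, then $x_i(t)\ge f(0,1)=1/4$. Since $m_i(t)\ge-1/2$, this would give

$$x_i(t+1)\ge f(1/4,-1/2)=19/256>0,$$

contrary to the switch at $t$. Hence $s_j(t-1)=-1$, and $j$ switches at step $t-1$.

Let $i,j,g,h$ be a cycle of length four, in this order. At time $t-1$ the agent $h$ agrees with $i$, and it switches at that step. By (3) it disagrees with $g$. Thus $s_g(t-1)=-1$, so $j$ agrees with $g$ when it switches at step $t-1$.

If $j$ does not switch at step $t$, then (D) gives an event of $j$ at time $t$. If it does, then $i$ and $j$ agree at time $t$ and continue to agree as long as both switch. The first of their two bursts to end does so in $(t,t']$, and (D) applies to it. $\blacksquare$

**Theorem 5.** Let $\mathcal G$ have $n$ agents and degrees at most four, with every edge on a cycle of length four. For every initial condition there are at most $17n$ defections in total. Every agent either settles or is never committed after some time. In the latter case its opinion eventually stays in $(1/4,3/4)$.

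*Proof.* Propositions 3 and 4 give $\sum_iR_i\le2n+5\cdot3n$. An agent that switches infinitely often and is committed at arbitrarily late times would defect infinitely often. $\blacksquare$

The hypothesis covers rectangular grids with both sides at least two, including those simulated in [2], and square-lattice tori with both sides at least three.

### C. The infinite square lattice

We now replace the sum over agents by an expectation. This use of invariance is standard for zero-temperature and majority dynamics [9], [10].

**Theorem 6.** Let the initial opinions on $\mathbb Z^2$ have any translation-invariant law. Then:

1. Each agent makes, in expectation, at most 3 isolated switches and at most 17 defections.
2. Almost surely, every agent either settles or, from some time on, has its opinion in $(1/4,3/4)$ and at least one disagreeing neighbor.
3. The probability that a given agent is committed at time $k$ and ever switches afterwards tends to 0 as $k\to\infty$.

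*Proof.* Take $i=0$ in (5) and sum over $j\in N_0$. The terms containing $\sigma_j$ have the same total expectation as those containing $\sigma_0$, as one sees by translating each by $-j$. Summing over $k<T$ gives

$$2\,\mathbb E\,\Gamma_0(T)=\mathbb E\big[a_0(T)-a_0(0)\big]\le4.$$

By (4) and monotone convergence, $\mathbb ED_0\le3$. Proposition 4 then gives $\mathbb ER_0\le17$.

Thus all $R_i$ are almost surely finite, and item 2 follows as in Theorem 5. The event in item 3 implies a defection at some step $t\ge k$. The probability of such a defection tends to 0. $\blacksquare$

A standard percolation argument, used for zero-temperature Ising dynamics in [11], adds that the patches are finite.

**Proposition 7.** Under Assumption 1 on $\mathbb Z^2$, almost surely, the agents with $p_i(k)\to0$ and those with $p_i(k)\to1$ both have positive density. Moreover, every connected set of agents that settle on the same action is finite.

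*Proof.* A $3\times3$ box with a common initial action is robust, and the opinion of its center tends to the corresponding extreme. The first claim follows from the ergodic theorem.

For the second we use the theorem of Gandolfi, Keane and Russo [12]. It concerns laws on $\{0,1\}^{\mathbb Z^2}$ that are invariant and ergodic under each unit translation, invariant under the axis reflections, and make increasing events positively correlated. If the origin lies in an infinite occupied cluster with probability in $(0,1)$, then almost surely all vacant clusters are finite.

Call a site occupied if it settles on $+1$. By monotonicity of (1), this is an increasing function of the initial opinions, and it commutes with lattice symmetries. Independence and Harris' inequality therefore give the stated properties of its law. Each site is occupied with probability at most $1/2$.

If an infinite occupied cluster existed with positive probability, it would exist almost surely. By symmetry, so would an infinite cluster settling on $-1$. That cluster is vacant, a contradiction. $\blacksquare$

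## IV. Oscillations on some particular network topologies

We turn to the agents that do not settle. The *period* of an agent means the least period of its action sequence.

**Theorem 8.** Under Assumption 1 on $\mathbb Z^d$, the agents of period $T$ almost surely have positive density in each of these cases:

1. $d=2$ and $T=6$;
2. $d=3$ and $T=11$;
3. $d\ge4$ and $T\ge26$ is even.

The mechanism is that two neighbors with opposite actions inhibit each other. Such a pair behaves like the self-inhibited neuron of Nagumo and Sato [13], which is known to have long periods.

All constructions follow one scheme. To each agent of a set $S$ we prescribe an action sequence and a nondegenerate interval of initial opinions. We check that if all of $S$ follows the prescription up to time $k$, then it does so at time $k+1$, whatever happens outside $S$. By induction the prescription is followed forever. If $S$ is finite, the initial condition has positive probability under Assumption 1, and the ergodic theorem gives positive density.

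### A. Response of a single agent

Table I lists periodic inputs $m(k)$ and reference opinions $\hat x(k)$, starting at $k=0$. In each row, read cyclically, $\hat x(k+1)$ is $f(\hat x(k),m(k))$ rounded to four decimals. This is checked by substitution in (1).

**Table I. Reference cycles.**

| Row | $m(k)$ | $10^4\,\hat x(k)$ |
|---|---|---|
| $P$ | $\frac14(4,-2,2,-2,2,-2)$ | −254, 2308, 578, 1680, 57, 1293 |
| $Q$ | $\frac14(-2,2,0,2,0,2)$ | 2521, 760, 1814, 1375, 2264, 1727 |
| $Z$ | $\frac16(4,-2,-2,4,-2,-2,4,-2,-2,4,-2)$ | −44, 1634, 425, −513, 1277, 143, −726, 1112, 14, −823, 1037 |
| $A$ | $\frac15(5,-3,-1)$ | −233, 2324, 355 |
| $B$ | $\frac14(-2,4,0,-2,2,0)$ | 933, −537, 2090, 1590, −16, 1238 |
| $B'$ | $\frac14(0,4,-4,0,2,-4)$ | −2273, −1734, 1111, −1632, −1235, 300 |
| $L$ | $\frac14(-2,-4,4,-2,0,4)$ | 2088, 393, −2201, 701, −717, −539 |

**Lemma 9.** Suppose that an agent starts within $10^{-3}$ of $\hat x(0)$ and receives the inputs of that row. Then its action at time $k$ is the sign of $\hat x(k)$. The same holds after shifting the row in time or reversing all its signs.

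*Proof.* By (2), $0<\partial_xf\le0.95$ for $|x|\le0.26$. An error of at most $10^{-3}$ thus becomes at most $0.95\cdot10^{-3}+5\cdot10^{-5}=10^{-3}$. Every $|\hat x(k)|$ exceeds $10^{-3}$. $\blacksquare$

The second tool handles inputs that need not be periodic. For $0<c\le1$ and $\nu\in\{0,1\}$, define the decreasing maps

$$g_\nu(w)=\frac1cf\Big(-cw,\;c\big(1-\tfrac\nu2\big)\Big)=\frac{2-\nu}8(1-c^2w^2)-\frac34w-\frac{c^2}4w^3.$$

Put $I=(1/6,\,0.218]$ and $J=[0.06,\,0.16]$.

**Lemma 10.** For every $c\in(0,1]$:

(a) Each $g_\nu$ is positive on $J$, and $g_\nu\circ g_\nu$ maps $J$ into $J$.

(b) Start in $I$, apply $g_1$ three times, and then apply $g_0$ three or five times. The first iterate is negative, all the others are positive, and the last lies in $I$.

*Proof.* For $w\ge-1/2$, the polynomial $g_\nu(w)$ lies between its values at $c=1$ and at $c=0$. Below, an arrow means "maps into", and each is checked at the endpoints with these two bounds. Part (a) follows from

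$$J\xrightarrow{g_0}[0.12,0.205]\xrightarrow{g_0}J,\qquad J\xrightarrow{g_1}(0,0.08]\xrightarrow{g_1}J.$$

For (b), we have

$$I\xrightarrow{g_1}[-0.0471,0)\xrightarrow{g_1}\big(\tfrac18,0.1604\big]\xrightarrow{g_1}\big(0,\tfrac1{32}\big)\xrightarrow{g_0}\big[0.226,\tfrac14\big].$$

If $w\in[1/6,1/4]$, then $y=g_0(w)\in[11/256,1/8]$. Hence $g_0(y)<0.218$, and

$$g_0(y)=\frac{1+9w}{16}+\frac{c^2}{16}\big(3(w^2+w^3)-4(y^2+y^3)\big)\ge\frac{1+9w}{16}.$$

Starting from $w\ge0.226$, one pair of applications of $g_0$ gives at least $0.189$. A second pair gives at least $0.168>1/6$. $\blacksquare$

### B. Square lattice

*Proof of Theorem 8, item 1.* Let $\omega(k)=(-1)^k$. Let $e(k)=-1$ if $6\mid k$, and $e(k)=1$ otherwise. Mark sites $(u,v)$ of the positive quadrant as follows, where dots are sites outside $S$.

```
v=7   +   +   .   .   .   .   .
v=6   +   +   .   .   .   .   .
v=5   +   -   -   .   .   .   .
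v=4   +   -   -   .   .   .   .
v=3   Q   *   o   +   +   .   .
v=2   P   o   *   +   +   -   -
v=1   o   P'  Q'  -   -   -   -
    u=1   2   3   4   5   6   7
```

The prescribed actions are:

| Mark | $+$, $Q$ | $-$, $Q'$ | o | $*$ | $P$ | $P'$ |
|---|---|---|---|---|---|---|
| Action | $+1$ | $-1$ | $\omega(k)$ | $-\omega(k)$ | $e(k)$ | $-e(k-1)$ |

Extend the prescription by the reflections $u\mapsto1-u$ and $v\mapsto1-v$, each of which reverses all signs. This defines a set $S$ of 116 sites. By symmetry it suffices to check one quadrant.

- A site marked $+$ or $-$ has at least two neighbors with the same constant prescribed action. By Lemma 2 it keeps its action, for any initial opinion of the right sign.
- The input of $P$ is $(1-e+2\omega)/4$ and that of $Q$ is $(e-\omega)/4$. These are rows $P$ and $Q$ of Table I, whose signs are the prescribed actions.
- The inputs and actions of $P'$ and $Q'$ are those of $P$ and $Q$, delayed by one step and reversed in sign. Lemma 9 thus covers all four sites.
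- The sites $(1,1)$ and $(2,2)$ have input $\big(-2\omega(k)+e(k)-e(k-1)\big)/4$, and $(3,3)$ has input $-\omega/2$. At times $2r,2r+1$ these inputs form a pair $(-1,1)$ or $(-\frac12,\frac12)$. Such a pair sends $x$ to $-g_\nu(x)$ and then to $g_\nu(g_\nu(x))$, with $c=1$. By Lemma 10(a), initial opinions in $J$ give the action $\omega$.
- The sites marked $*$ have input $\omega/2$. Initial opinions in $-J$ give the action $-\omega$.

The prescription is therefore followed forever, and $P$ has period 6. $\blacksquare$

### C. Cubic lattice

*Proof of Theorem 8, item 2.* Put $U_0=\{-2,-1\}$, $U_1=\{2,3\}$, $W_0=\{-1,0\}$ and $W_1=\{1,2\}$. For $v\in\{0,1\}^3$ let $\chi_v=(-1)^{v_1+v_2+v_3}$. Prescribe the constant actions

- $+1$ on $(U_0\cup U_1)\times\{0,1\}^2$;
- $-1$ on $\{0,1\}\times(U_0\cup U_1)\times\{0,1\}$;
- $\chi_v$ on $W_{v_1}\times W_{v_2}\times U_{v_3}$, for each $v\in\{0,1\}^3$.

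These sets consist of disjoint $2\times2\times2$ boxes, so they are robust.

Let $\zeta(k)$ be the sign of $\hat x(k)$ in row $Z$, and prescribe the action $\chi_v\zeta(k)$ at each $v\in\{0,1\}^3$. The three neighbors of $v$ outside this cube have actions $+1$, $-1$ and $\chi_v$. Its input is therefore $\chi_v(1-3\zeta(k))/6$, which is $\chi_v$ times the input of row $Z$. Lemma 9 applies, and $\zeta$ has period 11. $\blacksquare$

### D. Tori and higher dimensions

Unbounded periods come from trains of pulses travelling through an alternating background.

**Proposition 11.** Let $c\in(0,1]$, and consider (1) on $\mathbb Z^2$ with inputs $m_i=\frac c4\sum_{j\in N_i}s_j$. Let $\Lambda\subset\mathbb Z$ be a bi-infinite sequence whose consecutive gaps are 6 or 8. There is a product of nondegenerate intervals of initial opinions for which $s_{(u,v)}(k)$ differs from $(-1)^{u+v+k}$ exactly when

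- $v\equiv0,1\pmod6$ and $k-u\in\Lambda$, or
- $v\equiv3,4\pmod6$ and $k-u-1\in\Lambda$.

*Proof.* Put $w_{(u,v)}(k)=(-1)^{u+v+k}x_{(u,v)}(k)/c$. If exactly $\nu\in\{0,1\}$ neighbors of $i$ have $w<0$, then (1) reads $w_i(k+1)=g_\nu(w_i(k))$. The prescription says that $w<0$ exactly at the listed sites and times.

In rows $v\equiv0,1$, it gives $\nu=1$ when $k-u\in\Lambda+\{-1,0,1\}$, and $\nu=0$ otherwise. The three contributions come from the left neighbor, the vertical neighbor in the same pair of rows, and the right neighbor. Suppose that $w\in I$ at a time with $k-u\in\Lambda-1$. By Lemma 10(b), $w$ has the prescribed signs until the next such time, and then lies in $I$ again. Rows $v\equiv3,4$ behave in the same way, one step later.

In rows $v\equiv2,5$, we have $\nu=1$ when $k-u\in\Lambda+\{0,1\}$, and $\nu=0$ otherwise. The maps therefore come in equal pairs. By Lemma 10(a), if $w\in J$ at a time with $k-u\in\Lambda$, then $w$ stays positive.

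Finally, extend the prescription to negative times. At each site, choose $w(0)$ in the image of $I$ or $J$ under the maps prescribed since the last such time $k\le0$. $\blacksquare$

An agent in row 0 has equal actions at times $k-1,k,k+1$ exactly when $k-u\in\Lambda$. Its period is thus the least period of $\Lambda$.

Every even $T\ge26$ can be written as $6\alpha+8\beta$ with integers $\alpha,\beta\ge1$. Repeating $\alpha$ gaps of 6 followed by $\beta$ gaps of 8 gives least period $T$. The proof then applies unchanged on the torus $\mathbb Z_T\times\mathbb Z_{12}$. Taking $c=1$, we see that the periods on the graphs of Theorem 5 are unbounded.

*Remark 2.* Let $\Lambda$ be a stationary renewal sequence with equally likely gaps 6 and 8. Take the midpoints of the intervals in Proposition 11, with $c=1$. Randomize the global sign and the vertical shift modulo 6 uniformly. The resulting initial law is translation invariant, and with probability $2/3$ the action of the origin is not eventually periodic. Hence Theorem 6, at its level of generality, cannot be strengthened to eventual periodicity.

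*Proof of Theorem 8, item 3.* We embed the torus in $\mathbb Z^d$ so that all outside influences cancel.

For integers $a,b\ge3$, let $C$ be the boundary cycle of the rectangle $[0,a]\times[0,b]\subset\mathbb Z^2$. With $X=\{-2,-1,a+1,a+2\}$, put

$$C^+=\big([1,a-1]\times[1,b-1]\big)\cup\big(X\times\{-1,0,b,b+1\}\big),$$

$$C^-=\big([0,a]\times\{-2,-1,b+1,b+2\}\big)\cup\big(X\times[1,b-1]\big).$$

The sets $C,C^+,C^-$ are disjoint. Each site of $C$ has two neighbors in $C$, one in $C^+$ and one in $C^-$. Each site of $C^\pm$ has at least two neighbors in its own set.

Choose such cycles $C$ and $K$ of lengths $T$ and 12. Then $C\times K\subset\mathbb Z^4$ induces the torus $\mathbb Z_T\times\mathbb Z_{12}$. Give the action $\pm1$ to

$$S^\pm=(C^\pm\times K)\cup(C\times K^\pm).$$

Each site of $S^\pm$ has at least four of its eight neighbors in its own set, so both sets are robust. Each torus site has two neighbors in $S^+$ and two in $S^-$.

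To add a dimension, take a box $\Omega$ containing the construction and place the construction at height 0. Add $\Omega\times\{1,2\}$ to $S^+$ and $\Omega\times\{-1,-2\}$ to $S^-$. Every old site gains one neighbor in each set, so robustness and cancellation persist.

In $\mathbb Z^d$, the input of a torus site is therefore $\frac1{2d}$ times the sum of the actions of its four torus neighbors. Proposition 11 on the torus, with $c=2/d$, gives agents of period $T$. Only finitely many sites have been prescribed. $\blacksquare$

### E. A graph of degree five

**Proposition 12.** There is a graph with 44 agents and maximum degree five on which, for a nonempty open set of initial opinions, some agent makes infinitely many isolated switches.

*Proof.* Let $\delta_r(k)=-1$ if $k\equiv r\pmod3$, and $\delta_r(k)=1$ otherwise. Let $\ell$ be the periodic sequence $(1,1,-1,1,-1,-1)$. Take seven classes of agents:

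| Class | $F$ | $F'$ | $A$ | $A'$ | $B$ | $B'$ | $L$ |
|---|---|---|---|---|---|---|---|
| Size | 4 | 4 | 4 | 4 | 2 | 2 | 2 |
| Action | $1$ | $-1$ | $\delta_0$ | $-\delta_1$ | $\delta_1$ | $-\delta_2$ | $\ell$ |

Make each of $F$ and $F'$ a cycle. Add perfect matchings $F$–$A$, $F'$–$A'$, $B$–$L$ and $B'$–$L$. Join the two agents of $B$ to disjoint pairs in $A$, and do the same for $B'$ and $A'$.

Take a second copy of this graph with all actions reversed. Join each of $A,A',B,B',L$ to its copy by a regular bipartite graph, of degree $3,3,1,1,2$ respectively.

The classes $F$ and $F'$ are robust. The inputs of $A,B,B',L$ are, respectively,

$$\frac{1-3\delta_0+\delta_1}5,\qquad\frac{2\delta_0-\delta_1+\ell}4,\qquad\frac{-2\delta_1+\delta_2+\ell}4,\qquad\frac{\delta_1-\delta_2-2\ell}4.$$

These are the corresponding rows of Table I, whose signs are the prescribed actions. The class $A'$ is $A$ delayed by one step and reversed in sign, and the second copy follows by symmetry.

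By Lemma 9 the prescription is followed forever. The agents of $L$ make an isolated switch at every step $k\equiv5\pmod6$. $\blacksquare$

## V. Conclusions

We have shown that commitment in the CODA model is eventually irreversible on the square lattice. This holds for every initial condition on finite rectangular grids, and almost surely for every translation-invariant law on $\mathbb Z^2$. Only moderate agents on the borders of patches can switch forever. The underlying energy inequality holds up to degree four and fails at degree five. From independent uniform opinions, the period-two property fails almost surely in every dimension $d\ge2$, with unbounded periods for $d\ge4$.

These results do not classify all trajectories. We do not know whether, under Assumption 1, every agent of $\mathbb Z^2$ is eventually periodic, or whether periods other than 1, 2 and 6 occur there. Whether Theorem 6 has an analogue on $\mathbb Z^3$ is also open.
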